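\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\def\XX{\boldsymbol{X}}
\def\YY{\boldsymbol{Y}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\FFF{\mathcal{F}}
\def\III{\mathcal{I}}
\def\EEE{\mathcal{E}}
\def\lcx{\le_{cx}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{$\Sigma$-countermonotonicity and minimal convex sums\\ of non-negative risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
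\maketitle

\begin{abstract}
We prove that every $\Sigma$-countermonotonic vector of non-negative, integrable, identically distributed risks minimizes the aggregate risk up to an error that does not depend on the number of risks. Its stop-loss premium equals an explicit lower bound for all retentions outside a set whose Lebesgue measure is bounded in terms of the marginal alone. No assumption on the shape of the marginal is needed. With $k$ distinct marginals the bound is linear in $k$, and this order is sharp. If the common marginal also has a density bounded above and away from zero on some interval $[0,\varepsilon]$, the lower bound is attained in all sufficiently large dimensions. Hence a sum that is minimal in convex order exists and has an explicit law. Under the analogous condition at the relevant quantile, this gives the exact worst-case Value-at-Risk of large homogeneous portfolios without monotone densities. Finally, we show that the odd-dimensional extremal copulas of Mutti and Semeraro have the riskiest sum among all $\Sigma$-countermonotonic copulas.
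\end{abstract}

\section{Introduction}

Let $\FFF_d(F_1,\dots,F_d)$ be the Fréchet class of the random vectors $\XX=(X_1,\dots,X_d)$ with marginals $F_1,\dots,F_d$, and let $S_{\XX}=X_1+\dots+X_d$. We write $\FFF_d(F)$ when all the marginals equal $F$. A basic question in risk aggregation is how small $S_{\XX}$ can be in convex order. A vector whose sum is minimal is called a $\Sigma_{cx}$-smallest element of its class. For $d=2$ the countermonotonic vector is one. For $d\ge3$ there may be none \cite{BJW}.

The main general solutions rest on monotone densities \cite{WW11,WW16,JHW}. There are explicit lower bounds for arbitrary marginals \cite{BJW,JHW,BLLW}, but their sharpness has been proved for monotone densities, in mutually exclusive settings, or conditionally on a mixability hypothesis. The same is true of the related bounds on Value-at-Risk \cite{WPY,PR13,BLLW}. For large $d$, bounded marginals with a density bounded away from zero on an interval support are completely mixable \cite{PWW}. With unbounded marginals there are asymptotic equivalences \cite{PWW,EWW}, and special sequences whose centered sums are dominated by a fixed random variable \cite{WW15}.

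A second approach looks for an extremal notion of negative dependence. Puccetti and Wang \cite{PW} introduced $\Sigma$-countermonotonicity. Every Fréchet class contains a vector with this property, and every $\Sigma_{cx}$-smallest element has it. It also describes the matrices that no step of the block rearrangement algorithm can improve \cite{BM}. That algorithm refines the one in \cite{PR12,EPR}, which is widely used but has no guarantee of reaching the optimum. For Bernoulli marginals, $\Sigma$-countermonotonic and $\Sigma_{cx}$-smallest vectors coincide \cite{CMMS}. Mutti and Semeraro \cite{MS} characterize these vectors in the symmetric Bernoulli case and build $\Sigma$-countermonotonic copulas from them. In odd dimension their copulas are not $\Sigma_{cx}$-smallest, so the equivalence does not extend. This leaves the question of how much risk a $\Sigma$-countermonotonic vector can carry. For bounded marginals there is an elementary bound on the range of the sum, familiar from scheduling \cite{CY}. We know of no comparable guarantee for unbounded risks.

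We answer this question for non-negative risks with finite mean. Theorem~\ref{thm:main} shows that, for any such $F$ and any $d$, every $\Sigma$-countermonotonic vector in $\FFF_d(F)$ has exactly the minimal stop-loss premium outside a set of retentions of measure at most $6\kappa$. The threshold $\kappa$ is explicit and depends on $F$ only. It follows that the sums of all these vectors have the same quantiles up to a constant, and that the explicit lower bound is sharp up to a constant. The theorem also covers $k$ distinct marginals, with an error linear in $k$, and arbitrary marginals with a common lower bound on their densities below $\kappa$. Without such restrictions the error in Expected Shortfall is at most of order $\kappa\sqrt d$, and this order is attained.

We then remove the error for large portfolios. Theorem~\ref{thm:exact} shows that, if $F$ also has a density bounded above and away from zero on some $[0,\varepsilon]$, then $\FFF_d(F)$ has a $\Sigma_{cx}$-smallest element for all large $d$. Beyond $\varepsilon$ the law may have atoms, gaps, many modes and infinite variance. For uniform marginals, Theorem~\ref{thm:copula} gives the exact worst case, which is the copula of \cite{MS}.

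Our results come from the geometry of the support. We show that every scenario with a high sum has exactly one large component, and that the small components decrease as the sum increases, except over a bounded set of levels.

Section~\ref{sec:support} presents these facts, which are proved in Appendix~\ref{app:A}. Section~\ref{sec:main} contains the results on minimal convex sums; the proof of Theorem~\ref{thm:exact} is in Appendix~\ref{app:B}. Section~\ref{sec:VaR} treats Value-at-Risk and Section~\ref{sec:concl} concludes. Appendix~\ref{app:C} collects the examples that show the limits of the results.

\section{The support of a $\Sigma$-countermonotonic vector}\label{sec:support}

Unless otherwise stated, $d\ge2$ and the marginals are concentrated on $[0,\infty)$, have finite means, and are not all degenerate. For $x\in\RR^d$ and $J\subseteq\{1,\dots,d\}$ we put $x_J=\sum_{j\in J}x_j$ and $\sigma(x)=x_1+\dots+x_d$. The Lebesgue measure of $A\subseteq\RR$ is $|A|$.

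\begin{definition}[\cite{PW}]
A vector $\XX$ is $\Sigma$-countermonotonic if the pair $(X_J,X_{J^c})$ is countermonotonic for every $J\subseteq\{1,\dots,d\}$.
\end{definition}

Let $K$ be the closed support of the law of $\XX$. By continuity, the definition says that $(x-y)_J\,(x-y)_{J^c}\le0$ for all $x,y\in K$ and all $J$. In this section $\XX$ is $\Sigma$-countermonotonic, $S=S_{\XX}$, and $t_*=\min_K\sigma$.

\begin{lemma}\label{lem:gap}
Let $x,y\in K$, $\Delta=x-y$ and $s=\sigma(\Delta)>0$.
\begin{enumerate}
\item[(i)] If $\Delta_J>0$, then $\Delta_J\ge s$.
\item[(ii)] If $\Delta_i>0$ and $-s<\Delta_l\le0$ for all $l\in J$, then $\Delta_i+\Delta_J\ge s$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we have $\Delta_{J^c}\le0$. For (ii), add the terms $\Delta_l$ to $\Delta_i$ one at a time. A partial sum that is at least $s$ stays positive after one step, so by (i) it stays at least $s$.
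\end{proof}

In particular, for any $\kappa>0$ and $x,y\in K$,
\begin{equation}\label{eq:small}
\sigma(x)-\sigma(y)>\kappa\ \text{ and }\ x_i\le\kappa\quad\Longrightarrow\quad x_i\le y_i .
\end{equation}

We now fix the scale of our estimates. Let $\delta(F_i)=\min_c\E|X_i-c|$ be the mean absolute deviation about the median, and put
\[
D=\sum_{i=1}^d\delta(F_i),\qquad \tau=\sum_{i=1}^d\E[X_i;X_i>\kappa].
\]

\begin{definition}\label{def:adm}
A threshold $\kappa>0$ is admissible if $6\tau<D$ and $\PP(X_i>\kappa)\le\frac14$ for all $i$.
\end{definition}

Every large $\kappa$ is admissible. For identical marginals $F$, admissibility reduces to
\begin{equation}\label{eq:kappa}
6\,\E[X_1;X_1>\kappa]<\delta(F),
\end{equation}
which does not involve $d$. Indeed, if $e=\E[X_1;X_1>\kappa]$, then \eqref{eq:kappa} gives $6e<\E X_1\le\kappa+e$, so $\PP(X_1>\kappa)\le e/\kappa<\frac15$. We call a component large if it exceeds $\kappa$ and small otherwise, and we put $t_0=t_*+3\kappa$.

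\begin{proposition}\label{prop:one}
Let $\kappa$ be admissible. Then
\begin{enumerate}
\item[(i)] $\PP(S>t_*+2\kappa)\le\tau/(D-2\tau)$;
\item[(ii)] every $x\in K$ with $\sigma(x)>t_0$ has exactly one large component.
\end{enumerate}
\end{proposition}

Above $t_0$, one would like the small components to decrease as the sum increases. The next definition records the failures.

\begin{definition}
An inversion is a quadruple $(y,x;i,j)$ with $x,y\in K$, $F_i=F_j$, $\sigma(y)<\sigma(x)$ and $y_i<x_j\le\kappa$. Its range is the interval $(\sigma(y),\sigma(x))$.
\end{definition}

Let $\III$ be the set of the levels $t>t_0$ that lie in the range of some inversion. Let $\III_i\subseteq\III$ be the set obtained from the inversions $(y,x;i,i)$. Both sets are open. We sometimes use the following condition, where $\lambda>0$:
\begin{equation}\label{eq:dens}
\PP(u<X_i<v)\ge\lambda(v-u)\quad\text{for all $i$ and all $u<v$ in }[0,\kappa]\cap\operatorname{supp}F_i .
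\end{equation}
It holds if each support is an interval and the densities are at least $\lambda$ on the part of it below $\kappa$.

\begin{lemma}\label{lem:spread}
Let \eqref{eq:dens} hold for some $\kappa>0$, not necessarily admissible. If $(y,x;i,i)$ is an inversion and $\sigma(y)\le t_1<t_2\le\sigma(x)$, then $\PP(t_1<S<t_2)\ge\lambda(t_2-t_1)$.
\end{lemma}

\begin{proposition}\label{prop:inv}
Let $\kappa$ be admissible, and let $k$ be the number of distinct laws among $F_1,\dots,F_d$. Then
\begin{enumerate}
\item[(i)] $|\III_i|\le\kappa$ for every $i$;
\item[(ii)] $|\III|\le3k\kappa$;
\item[(iii)] $|\III_1\cup\dots\cup\III_d|\le1/\lambda$ if \eqref{eq:dens} holds.
\end{enumerate}
\end{proposition}

Part (ii) is the main point. Part (i) alone would give a bound of order $d$, but components with the same law must have their inversions at nearly the same levels.

\section{Minimal convex sums}\label{sec:main}

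For an integrable $Z$ with left quantile function $q_Z$, let $G_Z(p)=\int_{1-p}^1q_Z(u)\,du$. We write $\VaR_\alpha(Z)=q_Z(\alpha)$ and $\ES_\alpha(Z)=G_Z(1-\alpha)/(1-\alpha)$. We use three standard facts. The function $G_Z$ is concave, and $G_Z(p)$ is the maximum of $\E[Z;A]$ over the events of probability $p$ in an atomless space. The convex order $Z\lcx Z'$ holds if and only if $G_Z\le G_{Z'}$ with equality at $1$. Finally, the stop-loss premium satisfies
\begin{equation}\label{eq:SL}
\E(Z-t)^+=\max_{0\le p\le1}\{G_Z(p)-tp\},
\end{equation}
and the maximum is attained at $p=\PP(Z>t)$.

\begin{definition}
A vector $\XX$ is a $\Sigma_{cx}$-smallest element of its Fréchet class if $S_{\XX}\lcx S_{\YY}$ for every $\YY$ in the class.
\end{definition}

We recall the known lower bound. Let $q_i$ be the quantile function of $F_i$, and let
\begin{equation}\label{eq:L}
L(p)=\max_{\substack{c_1,\dots,c_d\ge0\\ c_1+\dots+c_d=p}}\ \sum_{i=1}^d\left(\int_{1-c_i}^1q_i+\int_0^{p-c_i}q_i\right),\qquad 0\le p\le1 .
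\end{equation}
Let $T$ be a random variable such that $G_T$ is the least concave majorant of $L$. For identical marginals with quantile function $q$, the choice $c_i=p/d$ gives
\begin{equation}\label{eq:Ld}
L_d(p)=d\left(\int_{1-p/d}^1q+\int_0^{p-p/d}q\right),
\end{equation}
and we let $T_d$ be such that $G_{T_d}$ is the least concave majorant of $L_d$. These are the bounds of \cite{BLLW} and \cite{BJW}, written in terms of the convex order.

\begin{proposition}[\cite{BJW,BLLW}]\label{prop:lower}
For every $\YY$ in the class, $T\lcx S_{\YY}$. For identical marginals, also $T_d\lcx S_{\YY}$.
\end{proposition}
\begin{proof}
Write $Y_i=q_i(U_i)$ with $U_i$ standard uniform. Take an event $A$ of probability $p$ that contains all the events $\{U_i>1-c_i\}$. Then $\E[Y_i;A]$ is at least the $i$-th term in \eqref{eq:L}. So the concave function $G_{S_{\YY}}$ dominates $L$ and $L_d$. All these functions equal $\E S_{\YY}$ at $p=1$.
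\end{proof}

\subsection{$\Sigma$-countermonotonic vectors}

Our first main result states that the bound is attained at most retentions, and that any $\Sigma$-countermonotonic vector attains it there.

\begin{theorem}\label{thm:main}
Let $F_1,\dots,F_d$ be laws on $[0,\infty)$ with finite means, $k$ of them distinct, and let $\kappa$ be admissible. Let $\XX\in\FFF_d(F_1,\dots,F_d)$ be $\Sigma$-countermonotonic. Then
\[
\E(S_{\XX}-t)^+=\E(T-t)^+=\min_{\YY\in\FFF_d(F_1,\dots,F_d)}\E(S_{\YY}-t)^+
\]
for every $t\in\RR$ outside a set $\EEE$ with
\[
|\EEE|\le3(k+1)\kappa .
\]
Under \eqref{eq:dens}, also $|\EEE|\le3\kappa+1/\lambda$. If the marginals are identical, the statement holds with $T_d$ in place of $T$ and $|\EEE|\le6\kappa$, for every $d$ and every $\kappa$ satisfying \eqref{eq:kappa}.
\end{theorem}

\begin{proof}
Let $S=S_{\XX}$ and let $t>t_0$ be a level that is not an atom of $S$. Put $A=\{S>t\}$, $p=\PP(A)$, $A_i=A\cap\{X_i>\kappa\}$ and $c_i=\PP(A_i)$. By Proposition~\ref{prop:one}(ii) the events $A_i$ partition $A$, so $\sum_ic_i=p$. We always have
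\[
\E[X_i;A_i]\le\int_{1-c_i}^1q_i,\qquad \E[X_i;A\setminus A_i]\le\kappa p .
\]
Suppose $t\notin\III_i$. Then the values of $X_i$ on $A\setminus A_i$ do not exceed its values on $\{S<t\}$, and they are clearly below its values on $A_i$. Hence $\E[X_i;A\setminus A_i]=\int_0^{p-c_i}q_i$. Summing over $i$, we obtain
\begin{equation}\label{eq:key}
G_S(p)=\E[S;A]\le L(p)+N(t)\,\kappa p,\qquad N(t)=\#\{i:t\in\III_i\}.
\end{equation}
If $N(t)=0$, then \eqref{eq:SL} gives
\[
\E(S-t)^+=G_S(p)-tp\le G_T(p)-tp\le\E(T-t)^+ .
\]
The same holds for $t<t_*$, because then $p=1$ and $G_S(1)=L(1)$. Proposition~\ref{prop:lower} gives the reverse inequality and the minimality. So $\EEE$ is contained in the union of $[t_*,t_0]$, the sets $\III_i$, and a countable set. The bounds follow from Proposition~\ref{prop:inv}.

Now let the marginals be identical and assume $t\notin\III$. Let $m$ be the infimum of all the components of all $y\in K$ with $\sigma(y)<t$, and put $b=t-(d-1)m$. Every component of such a $y$ is less than $b$; in particular $m<b$. If $x\in K$ and $\sigma(x)>t$, the small components of $x$ are at most $m$, since otherwise $t\in\III$. So its large component exceeds $b$. Therefore $A_i=\{X_i>b\}$ almost surely, all the $c_i$ equal $p/d$, and \eqref{eq:key} holds with $L_d$ in place of $L$.
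\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, for every $\alpha\in(0,1)$ and every $\YY$ in the class,
\[
|\VaR_\alpha(S_{\XX})-\VaR_\alpha(T)|\le|\EEE|,\qquad \ES_\alpha(S_{\XX})\le\ES_\alpha(S_{\YY})+|\EEE| .
\]
For identical marginals, $|\VaR_\alpha(S_{\XX})-\VaR_\alpha(T_d)|\le6\kappa$.
\end{corollary}
\begin{proof}
The difference of the stop-loss transforms of $S_{\XX}$ and $T$ is Lipschitz and vanishes outside $\EEE$. Its derivative is the difference of the distribution functions, so these agree almost everywhere outside $\EEE$. They differ at every point strictly between the two $\alpha$-quantiles. This proves the first inequality, and the same argument applies to $T_d$. Integrating over the level and using Proposition~\ref{prop:lower} gives the second.
\end{proof}

Thus, for identical marginals, $S_{\XX}$ can be coupled with $T_d$ so that $|S_{\XX}-T_d|\le6\kappa$ almost surely. In particular $\E\phi(S_{\XX}-6\kappa)\le\E\phi(S_{\YY})$ for every $\YY$ in the class and every increasing convex $\phi$. When the marginals are all different, the following bound is better than the one in terms of $k$.

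\begin{theorem}\label{thm:hetero}
Let the marginals be arbitrary laws on $[0,\infty)$ with finite means, let $\kappa$ be admissible, and let $\XX$ be $\Sigma$-countermonotonic. Then, for every $\alpha\in(0,1)$ and every $\YY$ in the class,
\[
\ES_\alpha(S_{\XX})\le\ES_\alpha(S_{\YY})+(2\sqrt d+3)\kappa .
\]
\end{theorem}
\begin{proof}
Call $t$ regular if it is not an atom of $S=S_{\XX}$ and either $t<t_*$, or $t>t_0$ and $N(t)\le\sqrt d$. Proposition~\ref{prop:inv}(i) gives $\int N\le d\kappa$. So the other levels form a set of measure at most $r=(3+\sqrt d)\kappa$.

Let $p=1-\alpha$ and $\epsilon>0$. Choose regular levels $t_1<q_S(\alpha)<t_2$ with $t_2-t_1<r+\epsilon$, and put $p_j=\PP(S>t_j)$, so that $p_2\le p\le p_1$. By \eqref{eq:key}, the concave function $u\mapsto G_T(u)+\sqrt d\,\kappa u$ dominates $G_S$ at $p_1$ and $p_2$. Hence it dominates the chord of $G_S$ over $[p_2,p_1]$. On this interval the slope of $G_S$ lies in $[t_1,t_2]$, so $G_S(p)$ exceeds the chord by at most $(t_2-t_1)p$. Thus $G_S(p)\le G_T(p)+(\sqrt d\,\kappa+r+\epsilon)p$, and Proposition~\ref{prop:lower} concludes the proof.
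\end{proof}

Example~\ref{ex:hetero} in Appendix~\ref{app:C} shows that the orders $k$ and $\sqrt d$ are both sharp. Example~\ref{ex:normal} shows that Theorem~\ref{thm:main} fails for normal marginals, which are not bounded below.

\subsection{$\Sigma_{cx}$-smallest elements in high dimension}

The set $\EEE$ cannot always be empty. For symmetric Bernoulli marginals and odd $d$, the variable $T_d$ is the constant $d/2$, while every sum is an integer. Our second main result shows that a mild local condition removes all such obstructions in high dimension.

\begin{theorem}\label{thm:exact}
Let $F$ be a law on $[0,\infty)$ with finite mean. Suppose that, for some $\varepsilon>0$, the restriction of $F$ to $[0,\varepsilon]$ has a density lying between two positive constants. Then there is $d_0$ such that, for every $d\ge d_0$, some exchangeable $\XX\in\FFF_d(F)$ has $S_{\XX}$ distributed as $T_d$. In particular, $\XX$ is a $\Sigma_{cx}$-smallest element of $\FFF_d(F)$.
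\end{theorem}

The proof is in Appendix~\ref{app:B}. We first place the largest losses exactly, using values close to zero. We then arrange the remaining mass in a $\Sigma$-countermonotonic way, which makes its sum constant up to $3\kappa$ by Proposition~\ref{prop:one}. A fixed number of uniform components, kept in reserve, cancels the error.

\begin{example}
Let $F$ be a mixture of an exponential law, with positive weight, and any integrable law on $[1,\infty)$. The second law may be discrete, singular or heavy-tailed. For all large $d$ and every convex $\phi$, the minimum of $\E\phi(S_{\YY})$ over $\FFF_d(F)$ is $\E\phi(T_d)$.
\end{example}

\subsection{$\Sigma$-countermonotonic copulas}

Let $U$ be standard uniform and let $d$ be odd. Consider a vector with $(d+1)/2$ components equal to $U$ and the others equal to $1-U$. Its law is an extremal copula, which is $\Sigma$-countermonotonic \cite{MS}. Its sum is $U+(d-1)/2$, although the class contains vectors with constant sum. We show that no $\Sigma$-countermonotonic copula does worse.

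\begin{theorem}\label{thm:copula}
Let $\XX$ be $\Sigma$-countermonotonic with standard uniform marginals. Then the quantile function of $S_{\XX}$ is $1$-Lipschitz. Consequently,
\[
S_{\XX}-\tfrac d2\lcx U-\tfrac12,\qquad \Var(S_{\XX})\le\tfrac1{12}.
\]
The variance equals $\frac1{12}$ if and only if $d$ is odd and $\XX$ has one of the extremal copulas above.
\end{theorem}
\begin{proof}
Let $S=S_{\XX}$, $\alpha<\alpha'$, and suppose that $t_1=q_S(\alpha)<t_2=q_S(\alpha')$. Take $y,x\in K$ with $\sigma(y)\le t_1$ and $\sigma(x)\ge t_2$. Then $y_i<x_i$ for some $i$. Lemma~\ref{lem:spread} with $\kappa=\lambda=1$ gives
\[
t_2-t_1\le\PP(t_1<S<t_2)\le\alpha'-\alpha .
\]
So the function $q_S(u)-\frac d2-(u-\frac12)$ is non-increasing with integral zero, which gives the convex order. For an independent copy $U'$ of $U$ we have $\Var(S)=\frac12\E(q_S(U)-q_S(U'))^2\le\frac1{12}$. Equality forces $q_S$ to have slope $1$.

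In that case there are $x,y\in K$ with $\sigma(x)=\max_K\sigma$, $\sigma(y)=\min_K\sigma$ and $\sigma(x)-\sigma(y)=1$. By Lemma~\ref{lem:gap}(i), $x_i=1$ and $y_i=0$ for some $i$. For $z\in K$ with $0<z_i<1$, the same lemma gives $z_i\ge\sigma(z)-\sigma(y)$ and $1-z_i\ge\sigma(x)-\sigma(z)$. Both must be equalities, so $S=X_i+\sigma(y)$ almost surely.

Let $\XX'$ be an independent copy of $\XX$ and let $\Delta=\XX-\XX'$. Then $\sigma(\Delta)=\Delta_i$, and $\Delta_j\ne0$ almost surely. The two parts of Lemma~\ref{lem:gap} give $|\Delta_j|\ge|\Delta_i|$ almost surely. These variables have the same law, so they are equal. By continuity, $|z_j-y_j|=z_i$ for all $z\in K$. Taking $z=x$ shows that $y_j\in\{0,1\}$. Hence each $X_j$ is $X_i$ or $1-X_i$. Since $S-X_i$ is constant, exactly $(d+1)/2$ components equal $X_i$. The converse is clear.
\end{proof}

\section{Worst-case Value-at-Risk}\label{sec:VaR}

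For Value-at-Risk only the upper tail of the marginal matters, and the tail is always bounded below. So here $F$ is any law on $\RR$ whose positive part has finite mean. Let $q$ be its quantile function, fix $\alpha\in(0,1)$, and let $F^\alpha$ be the law of $q(V)$, with $V$ uniform on $(\alpha,1)$. We assume that $F^\alpha$ is not degenerate.

Let $W_d(\alpha)$ be the supremum of the right $\alpha$-quantile of $S_{\YY}$ over $\YY\in\FFF_d(F)$. It is known that $W_d(\alpha)$ equals the supremum of $\essinf S_{\YY}$ over $\YY\in\FFF_d(F^\alpha)$; see \cite{BJW} and Proposition~1 of \cite{BLLW}. It is also known that $W_d(\alpha)$ is at most
\[
\overline W_d(\alpha)=\inf_{0<c<(1-\alpha)/d}\ \frac{d}{1-\alpha-dc}\int_{\alpha+(d-1)c}^{1-c}q(u)\,du,
\]
with equality if $F^\alpha$ has a decreasing density; see \cite{WPY} and Proposition~2 of \cite{BLLW}.

\begin{corollary}\label{cor:VaR}
Translate $F^\alpha$ so that its support starts at $0$, and let $\kappa$ satisfy \eqref{eq:kappa} for the translated law.
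\begin{enumerate}
\item[(i)] For every $d$ and every $\Sigma$-countermonotonic $\XX\in\FFF_d(F^\alpha)$,
\[
\overline W_d(\alpha)-6\kappa\le\essinf S_{\XX}\le W_d(\alpha)\le\overline W_d(\alpha).
\]
\item[(ii)] If the restriction of $F$ to some interval $[q(\alpha),q(\alpha)+\varepsilon]$ has a density lying between two positive constants, then $W_d(\alpha)=\overline W_d(\alpha)$ for all sufficiently large $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
Build $L_d$ and $T_d$ from $F^\alpha$; translations play no role. The essential infimum of $T_d$ is the left derivative at $1$ of the concave majorant of $L_d$. Hence
\[
\essinf T_d=\inf_{0<p<1}\frac{L_d(1)-L_d(p)}{1-p}=\overline W_d(\alpha).
\]
By Proposition~\ref{prop:lower}, $\essinf S_{\YY}\le\essinf T_d$ for every $\YY\in\FFF_d(F^\alpha)$. Part (i) follows from Corollary~\ref{cor:main} by letting the level tend to $0$. Part (ii) follows from Theorem~\ref{thm:exact}.
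\end{proof}

The hypothesis in (ii) holds whenever $F$ has a positive continuous density near $q(\alpha)$. Part (i) applies in particular to the discretized marginals used by the block rearrangement algorithm, with $\kappa$ computed for the discretized law. Every matrix that no block rearrangement improves is within $6\kappa$ of the optimum, whatever the number of columns.

\section{Conclusion}\label{sec:concl}

For non-negative, integrable, identically distributed risks, extremal negative dependence determines the aggregate risk and makes it minimal, up to a constant that does not depend on the dimension. This is the form in which the Bernoulli equivalence of \cite{CMMS,MS} extends to general losses. With a density bounded above and away from zero near the origin, the minimal sum exists and is explicit in high dimension. We have not tried to optimize the constants or to estimate $d_0$. We also do not know whether Theorem~\ref{thm:exact} extends to heterogeneous marginals.

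\appendix

\section{Proofs of Section~\ref{sec:support}}\label{app:A}

Since $K\subseteq[0,\infty)^d$ is closed, the sets $K\cap\{\sigma\le t\}$ are compact.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\beta(x)$ be the sum of the large components of $x$, so that $\E\beta(\XX)=\tau$. Put
\[
B=\{y\in K:\sigma(y)\le t_*+\kappa\},\qquad m_i=\min_{y\in B}y_i,\qquad w=t_*+\kappa-\sigma(m).
\]
For $x\in B$ we have $\|x-m\|_1=\sigma(x)-\sigma(m)\le w$. Fix $y^\circ\in K$ with $\sigma(y^\circ)=t_*$. If $x\in K\setminus B$, then \eqref{eq:small} gives $\sum_i(x_i-y_i^\circ)^+\le\beta(x)$. Since $\sigma(x)\ge\sigma(y^\circ)$, it follows that $\|x-y^\circ\|_1\le2\beta(x)$. Thus $\|x-m\|_1\le w+2\beta(x)$ on all of $K$. Taking expectations,
\begin{equation}\label{eq:w}
w\ge D-2\tau>4\tau .
\end{equation}
If $\sigma(x)>t_*+2\kappa$, then \eqref{eq:small} applies to $x$ and every $y\in B$. So every small component satisfies $x_i\le m_i$, and
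\begin{equation}\label{eq:beta}
\beta(x)\ge\sigma(x)-\sigma(m)>w .
\end{equation}
Markov's inequality and \eqref{eq:w} give (i). Inequality \eqref{eq:beta} also shows that $x$ has at least one large component.

Suppose that $\sigma(x)>t_0$ and that $x_i,x_j>\kappa$ with $i\ne j$. By \eqref{eq:w}, $\PP(\beta(\XX)\ge w/2)<\frac12$. By admissibility, $\PP(X_i>\kappa)+\PP(X_j>\kappa)\le\frac12$. So there is $z\in K$ with $z_i,z_j\le\kappa$ and $\beta(z)<w/2$. By \eqref{eq:beta}, $\sigma(z)\le t_*+2\kappa$. Put $\Delta=x-z$ and $s=\sigma(\Delta)>\kappa$. Split the indices into
\[
J_1=\{l:z_l>\kappa\},\qquad J_2=\{l:z_l\le\kappa<x_l\},\qquad J_0=\{l:x_l,z_l\le\kappa\},
\]
and let $n\ge2$ be the cardinality of $J_2$, which contains $i$ and $j$.

For $l\in J_0$, \eqref{eq:small} gives $-s<\Delta_l\le0$. We apply Lemma~\ref{lem:gap}(ii) with $J=J_0$ to $i$ and to $j$, and Lemma~\ref{lem:gap}(i) to the other elements of $J_2$. Adding the inequalities, we get $\Delta_{J_2}+2\Delta_{J_0}\ge ns$. Since $s=\Delta_{J_0}+\Delta_{J_1}+\Delta_{J_2}$ and $\Delta_{J_1}\ge-\beta(z)$, this gives
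\[
\beta(z)\ge(n-1)s-\Delta_{J_0}.
\]
Moreover $x_l\le m_l$ for $l\in J_0$, so
\[
-\Delta_{J_0}\ge z_{J_0}-\sigma(m)\ge\sigma(z)-\beta(z)-n\kappa-\sigma(m).
\]
Combining the two bounds and using $\sigma(z)+s=\sigma(x)$, we obtain
\[
2\beta(z)\ge\sigma(x)-\sigma(m)+(n-2)s-n\kappa\ge\sigma(x)-\sigma(m)-2\kappa>w .
\]
This contradicts the choice of $z$ and proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $P_1$ be the closure of $\{z_i:z\in K,\ \sigma(z)\le t_1\}$, and let $P_2$ be the closure of $\{z_i:z\in K,\ \sigma(z)\ge t_2,\ z_i\le\kappa\}$. These are compact subsets of the support of $F_i$. By Lemma~\ref{lem:gap}(i), every pair $(u,v)\in P_1\times P_2$ with $u<v$ has $v-u\ge t_2-t_1$. The set of these pairs is therefore compact, and it contains $(y_i,x_i)$. Choose a pair that minimizes $v-u$. The interval $(u,v)$ then meets neither $P_1$ nor $P_2$. So $u<X_i<v$ implies $t_1<S<t_2$ almost surely, and \eqref{eq:dens} gives the result.
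\end{proof}

We call an inversion $(y,x;i,j)$ tight if $\sigma(x)-\sigma(y)\le x_j-y_i$. By Lemma~\ref{lem:gap}(i), every inversion with $i=j$ is tight. The closed range of an inversion is $[\sigma(y),\sigma(x)]$.

\begin{lemma}\label{lem:three}
Let $\kappa$ be admissible and let $(y,x;i,j)$ be an inversion. Then $[\sigma(y),\sigma(x)]\cap(t_0,\infty)$ is covered by the closed ranges of at most three tight inversions.
\end{lemma}
\begin{proof}
Fix $v\in(y_i,x_j)$, and put
\[
K_1=\{z\in K:v\le z_i\le\kappa\},\qquad K_2=\{z\in K:z_j\le v\}.
\]
By Lemma~\ref{lem:gap}(i), $\sigma\le\sigma(y)+\kappa$ on $K_1$, so $K_1$ is compact. Let
\[
a=\max\{t_0,\ \sigma(y),\ \max\nolimits_{K_1}\sigma\},\qquad b=\min\{\sigma(x),\ \min\nolimits_{K_2}\sigma\},
\]
where a term is omitted if its set is empty. If $a>\max\{t_0,\sigma(y)\}$, a maximizer $z\in K_1$ gives a tight inversion $(y,z;i,i)$ with closed range $[\sigma(y),a]$. If $b<\sigma(x)$, a minimizer $z\in K_2$ gives a tight inversion $(z,x;j,j)$ with closed range $[b,\sigma(x)]$. It remains to cover $[a,b]$ by one tight inversion when $a<b$.

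Let $a<a'<b$. On $\{S\ge a'\}$, the inequality $X_i\le\kappa$ implies $X_i<v$. The event $\{S<a',X_i<v\}$ has positive probability, because it is defined by an open set containing $y\in K$. Also, $X_j\le v$ implies $S\ge b$. Since $F_i=F_j$, we get
\[
\PP(S\ge a',X_i\le\kappa)<F_i(v)=F_j(v)\le\PP(S\ge b,X_j\le\kappa).
\]
In particular $i\ne j$. Passing to complements within $\{S\ge b\}$,
\begin{align*}
\PP(S\ge b,X_i>\kappa)&>\PP(S\ge b,X_j>\kappa)+\PP(a'\le S<b,X_i\le\kappa)\\
&\ge\PP(S\ge a',X_j>\kappa).
\end{align*}
The last step uses Proposition~\ref{prop:one}(ii): above $t_0$, if $X_j$ is large then $X_i$ is small.

The set $E=\{z_i:z\in K,\ \sigma(z)\ge b,\ z_i>\kappa\}$ is a countable union of compact sets, and
\[
\PP(X_j\in E)=\PP(X_i\in E)\ge\PP(S\ge b,X_i>\kappa)>\PP(S\ge a',X_j>\kappa).
\]
So $\PP(X_j\in E,S<a')>0$. Hence there are $x',y'\in K$ with
\[
\sigma(y')<a',\qquad\sigma(x')\ge b,\qquad x_i'=y_j'>\kappa .
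\]
All the other components of $x'$ are small. Partition the indices into the block $\{i,j\}$ and singletons. On one of these blocks $x'-y'$ has a positive sum, which is at least $\sigma(x')-\sigma(y')$ by Lemma~\ref{lem:gap}(i). If the block is $\{l\}$, then $(y',x';l,l)$ is a tight inversion. If the block is $\{i,j\}$, its sum equals $x_j'-y_i'$, and $(y',x';i,j)$ is a tight inversion.

In both cases the closed range contains $[a',b]$, and $\sigma(x')\le b+\kappa$. Let $a'$ decrease to $a$. Along a subsequence the indices are constant and the points converge. The limit is a tight inversion whose closed range contains $[a,b]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
We start with (ii). Let $C\subseteq\III$ be compact. It is covered by finitely many ranges, and so by finitely many closed ranges of tight inversions, by Lemma~\ref{lem:three}. Take such a cover $I_1,\dots,I_n$ with $n$ as small as possible. No interval contains another, so we can order them with both endpoints increasing. Let $(y^g,x^g;i_g,j_g)$ be the inversion of $I_g$, and let
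\[
V_g=(y^g_{i_g},x^g_{j_g})\subseteq(0,\kappa).
\]
Tightness means that $|I_g|\le|V_g|$.

Suppose that $g<h$, $F_{i_g}=F_{i_h}$ and $V_g\cap V_h\neq\emptyset$. Then $(y^g,x^h;i_g,j_h)$ is an inversion whose closed range contains $I_g,\dots,I_h$. By Lemma~\ref{lem:three}, these $h-g+1$ intervals can be replaced in the cover by three. So $h-g\le2$. Thus, for each of the $k$ laws, a point of $(0,\kappa)$ lies in at most three of the intervals $V_g$ associated with that law. Hence $|C|\le\sum_g|V_g|\le3k\kappa$. Since $\III$ is open, (ii) follows.

For (i), cover a compact subset of $\III_i$ by as few closed ranges of inversions $(y,x;i,i)$ as possible. If $V_g$ and $V_h$ met for some $g<h$, the single inversion $(y^g,x^h;i,i)$ would replace both. So the $V_g$ are disjoint, and their total length is at most $\kappa$.

For (iii), Lemma~\ref{lem:spread} shows that the law of $S$ dominates $\lambda$ times Lebesgue measure on the range of each inversion $(y,x;i,i)$. It therefore does so on $\bigcup_i\III_i$, whose measure is then at most $1/\lambda$.
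\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:B}

A law $\nu$ is $n$-completely mixable if some vector in $\FFF_n(\nu)$ has a constant sum \cite{WW11}. We use two published results. Every Fréchet class contains a $\Sigma$-countermonotonic vector \cite{PW}; here we need this for bounded marginals only. For $r\ge3$, every law that is dominated in convex order by the uniform law on $[0,r]$ is the law of a sum of $r$ standard uniform variables \cite{MWW}.

\begin{lemma}\label{lem:absorb}
Let $n>r\ge3$, let $\pi$ be the uniform law on an interval of length $h$, and let $\nu$ be a law with $n\nu\ge r\pi$. Put $\nu'=(n\nu-r\pi)/(n-r)$. If some vector in $\FFF_{n-r}(\nu')$ has a sum within $rh/4$ of its mean, then $\nu$ is $n$-completely mixable.

In particular, for each $\gamma\in(0,1]$ there is $n(\gamma)$ with the following property. Every law on $[0,1]$ that dominates $\gamma$ times Lebesgue measure on an interval of length $\gamma$ is $n$-completely mixable for all $n\ge n(\gamma)$.
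\end{lemma}
\begin{proof}
Let $e$ be the centered sum. In convex order, $-e$ is dominated by the symmetric law on $\pm rh/4$, and hence by the uniform law on $[-rh/2,rh/2]$. By \cite{MWW}, on an enlarged probability space there are $r$ variables with law $\pi$ whose centered sum is $-e$. Append them to the vector and permute the $n$ components at random. The sum is constant and every marginal is $\nu$.

For the second statement, let $\pi$ be uniform on the given interval, so that $\nu\ge\gamma^2\pi$. Take $r=\lceil4/\gamma\rceil$ and $n>r/\gamma^2$. By Lemma~\ref{lem:gap}(i), the sum of a $\Sigma$-countermonotonic vector in $\FFF_{n-r}(\nu')$ varies by at most $1\le r\gamma/4$.
\end{proof}

The reduction to two-point laws in the next proof follows the idea behind the description of extremal mean-preserving contractions in \cite{KMS,ABSY}.

\begin{lemma}\label{lem:average}
For each $\rho\ge1$ there is $n_0$ with the following property. Let $Z$ have a positive density on a bounded interval, whose values differ by a factor of at most $\rho$. If $n\ge n_0$ and $R\lcx Z$, there are $Z_1,\dots,Z_n$, each distributed as $Z$, whose average is distributed as $R$.
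\end{lemma}
\begin{proof}
Put $\gamma=1/(4\rho)$ and $n_0=n(\gamma)$. The attainable laws of the average form a convex and weakly closed set. The variable $R$ is a limit of its conditional expectations given finite $\sigma$-fields, so we may assume that it takes finitely many values. We use induction on their number, for all admissible $Z$ at once. Rescale the interval to $[0,1]$, so that the law $\nu$ of $Z$ has a density in $[1/\rho,\rho]$. The values of $R$ then lie in $(0,1)$. The case of one value is Lemma~\ref{lem:absorb}.

Let $R$ take two values $r_1<r_2$ with probabilities $w_1,w_2$. By reflection we may assume $w_1\le\frac12$. Choose $h\in(0,1)$ with $\E[Z\mid Z\le h]=r_1$. The convex order implies $\PP(Z\le h)\ge w_1$. Let $\nu_1$ be the law of $Z$ given $Z\le h$, and let $\nu_2=(\nu-w_1\nu_1)/w_2$. These are laws with means $r_1$ and $r_2$.

After rescaling, $\nu_1$ has a density at least $1/\rho$. The density of $\nu_2$ is at least $\gamma$ on $[1-\gamma,1]$. Indeed, if $\PP(Z\le h)\ge\frac34$ then $\nu_2\ge\nu/3$; otherwise $1-h\ge\gamma$ and $\nu_2\ge\nu$ on $[h,1]$. By Lemma~\ref{lem:absorb} both laws are $n$-completely mixable. Mixing the two vectors with weights $w_1,w_2$ gives the claim.

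Let $R$ take at least three values, and put $\varphi(x)=\E(x-Z)^+-\E(x-R)^+\ge0$. Suppose first that $\varphi(x)=0$ for some $x\in(0,1)$. Comparing one-sided derivatives at this minimum gives $\PP(R<x)=\PP(R\le x)=\PP(Z\le x)$. The conditional laws of $R$ and $Z$ are then in convex order on each side of $x$. On each side $R$ has fewer values, so the induction hypothesis applies.

Suppose now that $\varphi>0$ on $(0,1)$. Perturb the probabilities of three values $r_1<r_2<r_3$ along the line that preserves the total mass and the mean. This changes $\varphi$ only on $[r_1,r_3]$. Move in each direction until a probability vanishes or $\varphi$ acquires a zero in $[r_1,r_3]$. The two resulting laws are dominated by $Z$ in convex order, and they are attainable by the induction hypothesis or by the previous case. The law of $R$ is a mixture of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
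Decrease $\varepsilon$ so that $F(\varepsilon)<1$. Let $X$ have law $F$, mean $\mu$ and quantile function $q$. Put $n=d-1$; all limits are taken as $d\to\infty$. For $0\le c\le1/d$ let
\[
\Lambda(c)=\int_0^c\big(q(1-u)+nq(nu)\big)\,du=\frac{L_d(dc)}d ,
\]
and let $\hat\Lambda$ be its least concave majorant. Then $T_d$ is distributed as $\hat\Lambda'(C)$, with $C$ uniform on $(0,1/d)$.

Write $F[u,v]$ for the image under $q$ of Lebesgue measure on $(u,v)$. By a plan we mean a finite measure on $\RR^d$, and its total marginal is the sum of its $d$ marginals. It suffices to find a plan with total marginal $F$ under which $\sigma$ has the law of $\hat\Lambda'$ under Lebesgue measure on $(0,1/d)$. We then normalize it and permute the components at random.

\medskip\noindent\emph{Step 1. The contact set.}
Let $\Gamma=\{\Lambda=\hat\Lambda\}$, take $c\in\Gamma$ with $0<c<1/d$, and put $p=dc$. Since $\Lambda(1/d)=\mu$, concavity gives $\Lambda(c)\ge p\mu$. This has two consequences. First,
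\[
p\mu-\int_0^pq\le\int_{1-1/d}^1q\longrightarrow0 .
\]
Second, $\int_{nc}^{1-c}q\le(1-p)\mu$. So $q(nc)\le\mu$ and $nc\le F(\mu)<1$, which keeps $p$ away from $1$. The function $p\mapsto p\mu-\int_0^pq$ is continuous and positive on $(0,1)$. Hence $p\to0$, uniformly in $c$. For large $d$, the closed set $\Gamma$ therefore has a largest point $c_*$ below $1/d$, and $dc_*\to0$.

On $\Gamma$ we take the image of Lebesgue measure under
\[
c\mapsto\big(q(1-c),q(nc),\dots,q(nc)\big).
\]
The sum of this vector is $\Lambda'(c)$, which equals $\hat\Lambda'(c)$ almost everywhere on $\Gamma$. On each component $(c_1,c_2)$ of the complement of $\Gamma$, the derivative $\hat\Lambda'$ is a constant $t$. There we need a plan concentrated on $\{\sigma=t\}$ with total marginal $F[1-c_2,1-c_1]+F[nc_1,nc_2]$.

\medskip\noindent\emph{Step 2. The components other than the last.}
On any component, the function $R(c)=(t-q(1-c))/n$ is non-decreasing. Since $\Lambda\le\hat\Lambda$,
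\begin{equation}\label{eq:dom}
\int_{c_1}^cR(u)\,du\ge\int_{c_1}^cq(nu)\,du,\qquad c_1\le c\le c_2,
\end{equation}
with equality at $c_2$. So $R(C')\lcx q(nC')$ for $C'$ uniform on $(c_1,c_2)$. If $c_2\le c_*$, then $nc_2<F(\varepsilon)$ for large $d$, and the law of $q(nC')$ is $F$ conditioned on a subinterval of $[0,\varepsilon]$. Lemma~\ref{lem:average} applies to all these components, with one value of $\rho$, and gives $Z_1,\dots,Z_n$. The required plan is $c_2-c_1$ times the law of
\begin{equation}\label{eq:row}
(t-Z_1-\dots-Z_n,\ Z_1,\dots,Z_n).
\end{equation}

\medskip\noindent\emph{Step 3. The largest values of the last component.}
On $(c_*,1/d)$ the required total marginal is $F[nc_*,1-c_*]$. After normalization its mean is $t/d$, so $t/d\to\mu$. Put
\[
\eta=\tfrac12\E[X\mid X\le\varepsilon/2]<\mu,\qquad c_0=\max\{c_*,\ \PP(X>t-n\eta)\},\qquad \bar c=F(\varepsilon/2)/n .
\]
The level $t-n\eta$ grows linearly in $d$ and $F$ has finite mean, so $dc_0\to0$. On $(c_*,c_0)$ we have $R<\eta$, and $R\ge0$ by \eqref{eq:dom}.

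Define $\tilde R=R$ on $(c_*,c_0)$ and $\tilde R=r_0$ on $[c_0,\bar c)$, where the constant $r_0$ is chosen so that $\tilde R(u)$ and $q(nu)$ have the same integral over $(c_*,\bar c)$. Since $nc_0\to0$, we have $r_0\to2\eta$. So $\tilde R$ is non-decreasing for large $d$. The function $c\mapsto\int_{c_*}^c(\tilde R(u)-q(nu))\,du$ is non-negative on $[c_*,c_0]$ by \eqref{eq:dom}. It is concave on $[c_0,\bar c]$ and vanishes at $\bar c$, so it is non-negative throughout. Thus $\tilde R(C')\lcx q(nC')$ for $C'$ uniform on $(c_*,\bar c)$.

Apply Lemma~\ref{lem:average}, take $\bar c-c_*$ times the law of \eqref{eq:row}, and restrict it to the event $\{Z_1+\dots+Z_n<n\eta\}$. This plan is concentrated on $\{\sigma=t\}$. Its first marginal is $F[1-c_0,1-c_*]$. Its other marginals add up to a measure $\xi\le F[nc_*,F(\varepsilon/2)]$ of mass $n(c_0-c_*)$. What is left, after normalization, is the law
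\[
\nu_d=\frac{F[nc_*,1-c_0]-\xi}{1-dc_0}.
\]
It has mean $t/d$ and is concentrated on $[0,t-n\eta]$. Moreover $\nu_d\le(1+o(1))F$, and $\nu_d\ge F$ on $(\varepsilon/2,\varepsilon]$ for large $d$. It remains to prove that $\nu_d$ is $d$-completely mixable.

\medskip\noindent\emph{Step 4. The remaining mass.}
Fix $\kappa$ so large that $e=\E[X;X>\kappa]$ satisfies
\begin{equation}\label{eq:choice}
6e<\delta(F),\qquad \frac{e}{\delta(F)-2e}<F(\eta/2).
\end{equation}
Let $\pi$ be uniform on $[\varepsilon/2,\varepsilon]$, and fix $r\ge3$ with $r\varepsilon/8\ge3\kappa$. For large $d$ we have $d\nu_d\ge r\pi$, and the law $\nu_d'=(d\nu_d-r\pi)/(d-r)$ satisfies $\nu_d'\le(1+o(1))F$. Hence $\int(1+x)\,d|\nu_d'-F|\to0$, and \eqref{eq:choice} holds for $\nu_d'$ in place of $F$ when $d$ is large. In particular $\kappa$ is admissible for $\FFF_{d-r}(\nu'_d)$.

Let $\XX'\in\FFF_{d-r}(\nu_d')$ be $\Sigma$-countermonotonic, with support $K$, sum $S'$ and minimal sum $t_*$. Let $x$ maximize $\sigma$ on the compact set $K$. Then
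\[
\sigma(x)\ge\E S'=t-\tfrac34r\varepsilon .
\]
Suppose that $\sigma(x)>t_*+3\kappa$. By Proposition~\ref{prop:one}(ii), $x$ has one large component, which is at most $t-n\eta$. Let $x_i$ be any other component. Proposition~\ref{prop:one}(i) and \eqref{eq:choice} give $\PP(S'>t_*+2\kappa)<\PP(X_i'\le\eta/2)$. So some $y\in K$ has $\sigma(y)\le t_*+2\kappa$ and $y_i\le\eta/2$, and \eqref{eq:small} gives $x_i\le\eta/2$. Hence $\sigma(x)\le t-n\eta/2$, which contradicts the lower bound on $\sigma(x)$ for large $d$.

Thus $S'$ varies by at most $3\kappa\le r\varepsilon/8$. By Lemma~\ref{lem:absorb} with $h=\varepsilon/2$, the law $\nu_d$ is $d$-completely mixable. This completes the plan. The resulting vector is $\Sigma_{cx}$-smallest by Proposition~\ref{prop:lower}.
\end{proof}

\section{Examples}\label{app:C}

\begin{example}\label{ex:hetero}
We show that the orders $k$ and $\sqrt d$ are sharp. Fix $n\ge2$. Consider scenarios $r=0,1,\dots,n+2$ with probabilities $w_r$ proportional to $\epsilon^r$, where $\epsilon\le1/n$. The vector $\XX$ has the following components.
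\begin{itemize}
\item For each $g=1,\dots,n+1$ there is a group of $n$ equal Bernoulli components. They take the value $1$ if $r<g$ or $r=g+1$, and $0$ otherwise.
\item Two further components equal $(1,0)$ or $(0,1)$, with equal probabilities, when $r=0$. They vanish when $r\ge1$.
\item The last component is chosen so that $S_{\XX}=s_0+r$, where $s_0=n(n+1)+1$. It is non-negative and vanishes when $r=0$.
\end{itemize}
Here $d=n^2+n+3$ and $k\le n+3$. As $\epsilon\to0$, we have $\PP(r\ge1)\to0$ and $D\to1$, so $\kappa=1$ is admissible for small $\epsilon$.

The vector is $\Sigma$-countermonotonic. If the sums of two points differ by $0$ or $1$, the condition holds because all the components are integers. If they differ by at least $2$, only the last component is larger at the point with the larger sum.

We build $\YY$ with the same marginals. For each component of group $g$, move its value $1$ from scenario $g+1$ to a part of scenario $g$ of probability $w_{g+1}$. Since $nw_{g+1}\le w_g$, these $n$ parts can be taken disjoint. In every scenario $r\ge2$ the sum loses $n$, and in the scenarios $1\le r\le n+1$ it gains at most $1$. So $S_{\YY}\le s_0+2$, while $S_{\XX}=s_0+n+2$ with positive probability. For $\alpha$ close to $1$,
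\[
\ES_\alpha(S_{\XX})-\ES_\alpha(S_{\YY})\ge n\ge\max\{k-3,\ \sqrt d-1\}.
\]
By Corollary~\ref{cor:main}, also $|\EEE|\ge k-3$.
\end{example}

\begin{example}\label{ex:normal}
Let $Z$ be standard normal, let $d\ge3$ be odd, and let $\XX=(Z,-Z,Z,\dots,-Z,Z)$. Each pair $(X_J,X_{J^c})$ has the form $(jZ,(1-j)Z)$ with $j$ an integer, so $\XX$ is $\Sigma$-countermonotonic. Its sum is $Z$. The normal vector with all correlations equal to $-1/(d-1)$ has the same marginals and sum $0$. Therefore $\XX$ minimizes the stop-loss premium at no retention.
\end{example}

\end{document}
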